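# MMSE of low-rank matrix estimation: a short proof of channel universality and of the Bethe formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix of fixed rank is observed entry by entry through a noisy channel. Lesieur, Krzakala and Zdeborová predicted that its minimum mean squared error (MMSE) is given by the state evolution fixed point of largest Bethe free energy, so that the channel matters only through its Fisher information. We give a short self-contained proof. It covers every rank, every symmetric coupling matrix, every prior with a second moment, and both the symmetric and the rectangular model. Universality follows from the chain rule for mutual information. The Gaussian channel is then solved by applying one convexity inequality in both directions.

## I. Introduction

How accurately can a low-rank matrix be recovered from noisy, possibly non-linear, measurements of its entries? In [1] this question was answered by the non-rigorous cavity method for two models.

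In the first, the rows $x_1,\dots,x_n\in\mathbb R^r$ of $X$ are independent with law $P_{\rm prior}$, and
$$w_{ij}=\frac{x_i^\top Kx_j}{\sqrt n},\qquad y_{ij}\sim P_{\rm out}(\cdot\,|\,w_{ij}),\qquad i<j. \tag{1}$$
The $y_{ij}$ are independent given $X$. The symmetric matrix $K$ may be indefinite, and we assume only that $\Sigma=\mathbb E\,xx^\top$ is finite. Diagonal observations are added in Section II-E.

In the second, $w_{ij}=u_i^\top v_j/\sqrt n$ for $i\le n$ and $j\le m$, with $m/n\to\alpha\in(0,\infty)$. The two factors have their own priors. In both models the rank, the priors and the channel are known and stay fixed as $n\to\infty$.

We make two assumptions on the channel.

**(C1)** $P_{\rm out}(\cdot|w)$ has a density $L_w(y)$ with respect to $P_{\rm out}(\cdot|0)$. For almost every $y$ it is differentiable at $w=0$, with derivative $S(y)$. The Fisher information
$$\lambda=1/\Delta=\mathbb E_{P_{\rm out}(\cdot|0)}S^2$$
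is positive and finite.

**(C2)** The relative entropy $\kappa(w)$ of $P_{\rm out}(\cdot|w)$ with respect to $P_{\rm out}(\cdot|0)$ satisfies $\kappa(w)/w^2\to\lambda/2$ as $w\to0$, and $\kappa(w)/w^2$ is bounded.

The first is the differentiability required in [1]. The second says that the Fisher information is the curvature of the relative entropy. For a bounded prior, both are needed only near $w=0$.

### A. Examples

- Additive Gaussian noise of variance $\Delta$ has $\kappa(w)=w^2/2\Delta$.
- Additive Laplace noise of scale $b$ has $S={\rm sign}(y)/b$ and $\kappa(w)=|w|/b+e^{-|w|/b}-1$, so $\Delta=b^2$. This non-smooth channel appears in [1] together with an unbounded prior.
- The dense stochastic block model, $P_{\rm out}(1|w)=p+\mu w$, has $\Delta=p(1-p)/\mu^2$.
- For a bounded prior, (C2) holds whenever $\partial_w^2\log P_{\rm out}$ is bounded, as is assumed in [3]. Indeed $|\log L_w-wS|\le cw^2$ then forces $S$ to have exponential moments, and dominated convergence applies.

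### B. Contribution and closely related work

The predictions of [1] have been proved, under various hypotheses, in two separate steps. Our contribution is a simpler proof of each.

*Universality* of the mutual information was proved for the two-group block model in [2] and for smooth channels in [3], with extensions in [4], [5]. The general proofs expand the log-likelihood, bound the remainder uniformly over all configurations, and then apply Lindeberg's method to the partition function. The uniform bound uses a random matrix estimate in [3] and generic chaining in [5].

We also replace one entry at a time, but inside the mutual information. The chain rule then leaves a one-dimensional problem, and no uniform bound over configurations is needed. That problem is a conditional form of the weak-signal expansion of Ibragimov and Khas'minskii [14]. The same lemma gives the MMSE, by adding an observation as in [15] and erasing observations as in the area theorem [18].

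*The Gaussian channel* was solved for rank one in [6], for general rank with $K={\rm Id}$ in [7], and for the second model in [8]. Short rank-one proofs use the Franz–Parisi potential [9] or adaptive interpolation [10]. Indefinite $K$ was settled by Reeves [11], with order-preserving matrix differential equations and Itô calculus, and by Chen, Mourrat and Xia [12], with viscosity solutions. We use none of these tools.

The closest argument to ours is that of Boursier, Chen, Ho, Issa and Mourrat [13, Section 6] for spin glasses. Building on [12], they obtain a sup-inf formula from tangent hyperplanes of a jointly convex free energy. Our upper bound is that idea in the inference setting. Their lower bound selects a tangent point by a constrained minimization and uses overlap concentration there. We take the tangent at the decoupled model, where the slope is explicit, so the lower bound takes one line.

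The convexity itself is known [12], [16], [17]. Lemma 3 follows the usual separation of thermal and quenched fluctuations [10], and its second half is a static version of an idea in [11]. The reduction of the second model to the first is also from [11]. All of these are proved below. Beyond basic probability and information theory, we quote only the Gaussian Poincaré and Efron–Stein inequalities.

## II. State evolution and the MMSE

### A. The result

Throughout, $z$ denotes an independent standard Gaussian vector, $|\cdot|$ is the Euclidean or Frobenius norm, and $c$ is a constant independent of $n$. For a square-integrable vector $\xi$ with law $\pi$ and a matrix $A\succeq0$, put
$$B=A\xi+A^{1/2}z,\qquad \mathcal Z(A,b)=\int\pi(d\xi')\,e^{\,b^\top\xi'-\xi'^\top A\xi'/2},$$
$$\psi_\xi(A)=\mathbb E\log\mathcal Z(A,B),\qquad M_\xi(A)=\mathbb E\big[\mathbb E[\xi|B]\,\mathbb E[\xi|B]^\top\big].$$
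We drop the subscript when $\xi\sim P_{\rm prior}$. We also write $H(Q)={\rm Tr}(KQKQ)$.

For a symmetric prior $\mathbb E[x_i|Y]=0$, so the error on $X$ itself is meaningful only once such symmetries are broken. We therefore allow side information $\tilde Y=\sqrt\varepsilon X+z$ with $\varepsilon\ge0$. The model of [1] is $\varepsilon=0$.

The state evolution fixed points and their Bethe free energy are
$$Q=M(\lambda KQK+\varepsilon\,{\rm Id}),\qquad \phi(Q)=\psi(\lambda KQK+\varepsilon\,{\rm Id})-\frac\lambda4H(Q). \tag{2}$$
Let $\Phi(\lambda,\varepsilon)$ be the largest value of $\phi$ at a fixed point, and call the fixed points that attain it *optimal*. Their existence is part of Lemma 4. The two errors of interest are
$${\rm MMSE}_n=\frac1{n^2}\sum_{i\ne j}\mathbb E\,{\rm Var}(x_i^\top Kx_j\,|\,Y,\tilde Y),\qquad {\rm MSE}_n=\frac1n\,\mathbb E\big|X-\mathbb E[X|Y,\tilde Y]\big|^2 .$$

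**Theorem.** *Assume (C1) and (C2).*

**(a)** *For every $\varepsilon\ge0$,*
$$\frac1nI(X;Y,\tilde Y)\longrightarrow i(\lambda,\varepsilon):=\frac\lambda4H(\Sigma)+\frac\varepsilon2{\rm Tr}\,\Sigma-\Phi(\lambda,\varepsilon).$$

**(b)** *For every $\varepsilon\ge0$, all limit points of ${\rm MMSE}_n$ lie between the smallest and largest values of $H(\Sigma)-H(Q)$ over optimal $Q$. These two values agree for all but countably many $\Delta$. Whenever they agree,*
$${\rm MMSE}_n\longrightarrow H(\Sigma)-H(Q).$$

**(c)** *For every $\Delta$, both $\liminf_n{\rm MSE}_n$ and $\limsup_n{\rm MSE}_n$ tend to ${\rm Tr}(\Sigma-Q)$ as $\varepsilon\downarrow0$. Here $Q$ is an optimal fixed point of largest trace at $\varepsilon=0$.*

These limits involve the channel only through $\Delta$. The exceptional values in (b) are first-order transitions, where the prediction of [1] is itself multivalued. The second model is treated in Section II-F.

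### B. From a general channel to the Gaussian one

**Lemma 1.** *Let $\omega$ have a fixed law with finite variance, and let $O$ be any random variable. Suppose that, given $(\omega,O)$, the variable $y$ has law $P_{\rm out}(\cdot\,|\,\omega/\sqrt n)$. Then, uniformly in $O$,*
$$n\,I(\omega;y\,|\,O)=\frac\lambda2\,\mathbb E\,{\rm Var}(\omega|O)+o(1).$$

*Proof.* It suffices to consider an arbitrary sequence $O=O_n$. Let
$$\eta(u)=(1+u)\log(1+u)-u,\qquad \eta_n(u)=n\,\eta(u/\sqrt n).$$
The functions $\eta_n$ are convex and nonnegative, and they converge locally uniformly to $u^2/2$. Since $\eta_n(0)=0$ and $\eta_n(\pm1)\ge1/4$, we have $|u|\le1+4\eta_n(u)$.

Under $\mathbb E_0$, let $y\sim P_{\rm out}(\cdot|0)$ be independent of $(\omega,O)$. Put
$$T_n=\sqrt n\,\big(L_{\omega/\sqrt n}(y)-1\big),\qquad \bar T_n=\mathbb E_0[T_n\,|\,O,y].$$
The conditional information is the mean relative entropy of the law of $y$ given $\omega$, minus that of the law of $y$ given $O$, both with respect to $P_{\rm out}(\cdot|0)$. That is,
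$$n\,I(\omega;y|O)=\mathbb E_0\,\eta_n(T_n)-\mathbb E_0\,\eta_n(\bar T_n).$$

By (C1), $T_n\to\omega S$ and $\eta_n(T_n)\to\omega^2S^2/2$ almost surely. By (C2) and dominated convergence,
$$\mathbb E_0\,\eta_n(T_n)=n\,\mathbb E\,\kappa(\omega/\sqrt n)\to\frac\lambda2\mathbb E\,\omega^2 .$$
This is the mean of the pointwise limit, so $\eta_n(T_n)$ is uniformly integrable by Scheffé's lemma. Hence so is $T_n$, and $T_n\to\omega S$ in $L^1$.

Conditioning gives $\bar T_n-S\,\mathbb E[\omega|O]\to0$ in $L^1$. Therefore
$$\eta_n(\bar T_n)-\tfrac12S^2\,\mathbb E[\omega|O]^2\to0$$
in probability. By Jensen's inequality the two terms are bounded by conditional expectations of $\eta_n(T_n)$ and of $\omega^2S^2/2$, so both are uniformly integrable. Thus $\mathbb E_0\,\eta_n(\bar T_n)=\frac\lambda2\mathbb E\big[\mathbb E[\omega|O]^2\big]+o(1)$. ∎

Take $\omega=x_i^\top Kx_j$. For any collection $O$ of other observations we get, uniformly,
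$$I(X;y_{ij}\,|\,O)=\frac\lambda2\,\mathbb E\,{\rm Var}(w_{ij}|O)+o(1/n). \tag{3}$$

Now replace the entries $y_{ij}$, one at a time, by Gaussian observations $\sqrt\lambda\,w_{ij}+z_{ij}$. At each step let $O$ consist of all the other current observations, including $\tilde Y$. The total information is $I(X;O)+I(X;y_{ij}|O)$. The first term does not change. By (3), applied to both channels, the second changes by $o(1/n)$. There are fewer than $n^2$ steps, so
$$I(X;Y,\tilde Y)=I(X;\sqrt\lambda\,W+z,\tilde Y)+o(n),\qquad W=(w_{ij})_{i<j}. \tag{4}$$
This proves universality of the mutual information.

### C. One inequality for Gaussian channels

**Lemma 2.** *The functions $\psi_\xi$ and $M_\xi$ are continuous. Along any segment $A_s=A_0+sD$ of positive semidefinite matrices, $\psi_\xi$ is convex and*
$$\frac d{ds}\psi_\xi(A_s)=\frac12{\rm Tr}\big(D\,M_\xi(A_s)\big).$$
*If $\xi$ is bounded, then $\frac d{ds}M_\xi(A_s)=\mathbb E[CDC]$ with $C={\rm Cov}(\xi|B)$. In particular, $M_\xi$ is then nondecreasing in the semidefinite order.*

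The computation is in Appendix A.

For a square-integrable vector $f=f(X)$, write $\langle\cdot\rangle_f=\mathbb E[\,\cdot\,|f+z]$ and
$$\Psi(f)=\psi_f({\rm Id})=\tfrac12\mathbb E|f|^2-I(X;f+z). \tag{5}$$
If $f=J\xi$ for a matrix $J$, the posterior depends on $f+z$ only through $B=J^\top(f+z)$, and $\Psi(f)=\psi_\xi(J^\top J)$.

Given two such vectors $f$ and $g$, apply Lemma 2 to $\xi=(f,g)$ on the segment from ${\rm diag}({\rm Id},0)$ to ${\rm diag}(0,{\rm Id})$. A convex function lies above its tangent, so
$$\boxed{\ \Psi(g)\ \ge\ \Psi(f)+\tfrac12\mathbb E|\langle g\rangle_f|^2-\tfrac12\mathbb E|\langle f\rangle_f|^2\ } \tag{6}$$

### D. The Bethe free energy

We compare the matrix model with a decoupled one:
$$f_\varepsilon=(\sqrt\lambda\,W,\sqrt\varepsilon X),\qquad g_A=(A^{1/2}x_i)_{i\le n}.$$
Note that $\Psi(g_A)=n\psi(A)$, and set $F_n(\varepsilon)=\Psi(f_\varepsilon)/n$. We have $\mathbb E|f_\varepsilon|^2/2n\to\frac\lambda4H(\Sigma)+\frac\varepsilon2{\rm Tr}\,\Sigma$. By (4) and (5), part (a) is therefore equivalent to $F_n(\varepsilon)\to\Phi(\lambda,\varepsilon)$.

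**Lower bound.** Let $Q$ be a fixed point and $A=\lambda KQK+\varepsilon\,{\rm Id}$. Given $g_A+z$ the rows are independent, and their posterior means are independent with second moment $Q$. Hence $\mathbb E\langle w_{ij}\rangle_{g_A}^2=H(Q)/n$. Inequality (6) with $(f,g)=(g_A,f_\varepsilon)$ gives
$$F_n(\varepsilon)\ge\psi(A)+\frac{\lambda(n-1)}{4n}H(Q)+\frac\varepsilon2{\rm Tr}\,Q-\frac12{\rm Tr}(AQ)=\phi(Q)-\frac{\lambda H(Q)}{4n}. \tag{7}$$

**Upper bound.** Exchange the two models. For $s\ge0$ define
$$q_n(s)=\frac1n\sum_i\mathbb E\,\langle x_i\rangle_{f_s}\langle x_i\rangle_{f_s}^\top,\qquad h_n(s)=\frac2n\,\mathbb E|\langle W\rangle_{f_s}|^2 .$$
The matrix $q_n(s)$ lies in the compact convex set $\mathcal C=\{q:0\preceq q\preceq\Sigma\}$. Inequality (6) with $(f,g)=(f_s,g_A)$ gives, for every $A\succeq0$,
$$F_n(s)\le\psi(A)-\frac12{\rm Tr}(Aq_n(s))+\frac s2{\rm Tr}\,q_n(s)+\frac\lambda4h_n(s). \tag{8}$$
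We need to replace $h_n$ by $H(q_n)$ at just one value of $s$ near $\varepsilon$. The next lemma, proved in Appendix B, does this.

**Lemma 3.** *If the prior is bounded, there are $s_n\ge\varepsilon$ with $s_n\to\varepsilon$ and $h_n(s_n)\le H(q_n(s_n))+o(1)$.*

By Lemma 2, $F_n(\varepsilon)\le F_n(s_n)$. Take a subsequence that realizes $\limsup F_n(\varepsilon)$ and along which $q_n(s_n)$ converges. For a bounded prior, this produces $q\in\mathcal C$ such that
$$\limsup_nF_n(\varepsilon)\le\psi(A)-\frac12{\rm Tr}(Aq)+\frac\varepsilon2{\rm Tr}\,q+\frac\lambda4H(q)\qquad\text{for all }A\succeq0. \tag{9}$$

For an unbounded prior, let $f^R_\varepsilon$ be built from the rows $x_i^R=x_i\mathbf 1_{|x_i|\le R}$. By (6) and Cauchy–Schwarz,
$$\Psi(f_\varepsilon)-\Psi(f_\varepsilon^R)\le\big(\mathbb E|f_\varepsilon|^2\;\mathbb E|f_\varepsilon-f_\varepsilon^R|^2\big)^{1/2}\le n\,\delta_R,$$
where $\delta_R$ does not depend on $n$ and tends to $0$ as $R\to\infty$. The truncated prior satisfies (9) with some $q^R\in\mathcal C$, and $\psi_{x^R}(A)\to\psi(A)$ for each $A$ (Appendix A). So (9) holds for the original prior, with $q$ any limit point of $q^R$.

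**The bounds agree.** Define
$$\gamma(q)=\inf_{A\succeq0}\Big\{\psi(A)-\frac12{\rm Tr}(Aq)\Big\},\qquad G(q)=\gamma(q)+\frac\varepsilon2{\rm Tr}\,q+\frac\lambda4H(q).$$
Then (9) says that $\limsup F_n(\varepsilon)\le G(q)$.

**Lemma 4.** *We have $G=\phi$ at every fixed point, and $G$ attains its maximum over $\mathcal C$ at a fixed point. Hence $\Phi=\max_{\mathcal C}G$.*

*Proof.* By Lemma 2, $\psi$ lies above its tangent at $A$, so
$$\gamma(M(A))=\psi(A)-\tfrac12{\rm Tr}(A\,M(A)). \tag{10}$$
Substituting (2) gives the first claim.

As an infimum of affine functions, $\gamma$ is concave and upper semicontinuous. The maximizers of $G$ on $\mathcal C$ thus form a nonempty compact set, and the maximum is finite by (10). Choose a maximizer $q$ of largest trace. Put $A=\lambda KqK+\varepsilon\,{\rm Id}$ and $Q=M(A)\in\mathcal C$. By (10),
$$d:=\gamma(Q)-\gamma(q)+\tfrac12{\rm Tr}(A(Q-q))=\psi(A)-\tfrac12{\rm Tr}(Aq)-\gamma(q)\ge0 .$$
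Concavity of $\gamma$ gives, for $0\le t\le1$,
$$0\ge G(q+t(Q-q))-G(q)\ge td+\frac\lambda4t^2H(Q-q). \tag{11}$$
Letting $t\downarrow0$ shows that $d=0$, so $A$ attains the infimum defining $\gamma(q)$. The derivative at $A$ in any direction $ee^\top$ is then nonnegative, which means $Q\succeq q$.

It follows that $H(Q-q)=|(Q-q)^{1/2}K(Q-q)^{1/2}|^2\ge0$. By (11) with $t=1$, $Q$ is also a maximizer. Since $Q\succeq q$ and $q$ has the largest trace, $Q=q$. ∎

Together, (7), (9) and Lemma 4 prove part (a).

### E. From the free energy to the MMSE

Since $\Phi=\max_{\mathcal C}G$ and $G$ is affine in $(\lambda,\varepsilon)$ with bounded slopes, $\Phi$ is convex and Lipschitz. If $Q$ is optimal at $(\lambda,\varepsilon)$, then
$$\Phi(\lambda',\varepsilon')\ge\Phi(\lambda,\varepsilon)+\frac{\lambda'-\lambda}4H(Q)+\frac{\varepsilon'-\varepsilon}2{\rm Tr}\,Q .$$
Use this also with the two points exchanged, and let $(\lambda',\varepsilon')\to(\lambda,\varepsilon)$. By continuity of $M$, $\psi$ and $\Phi$, limits of optimal fixed points are optimal. The one-sided derivatives are therefore
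$$4\,\partial_\lambda^+\Phi=\max H(Q),\qquad4\,\partial_\lambda^-\Phi=\min H(Q),\qquad2\,\partial_\varepsilon^+\Phi=\max{\rm Tr}\,Q, \tag{12}$$
with $Q$ ranging over the optimal fixed points. By convexity, the first two agree for all but countably many $\lambda$.

**Proof of (b).** Fix $0<\delta<\lambda$. Note that $\sum_{i<j}\mathbb E\,{\rm Var}(w_{ij}|Y,\tilde Y)=\frac n2{\rm MMSE}_n$.

First, give each entry an extra observation $\sqrt\delta\,w_{ij}+z'_{ij}$. The combined channel satisfies (C1) and (C2) with Fisher information $\lambda+\delta$. Reveal the extra observations one at a time and apply (3) to each. Further conditioning can only lower a mean conditional variance, so part (a) gives
$$i(\lambda+\delta,\varepsilon)-i(\lambda,\varepsilon)\le\frac\delta4\liminf_n{\rm MMSE}_n .$$

Next, erase each entry of $Y$ independently with probability $\delta/\lambda$. This channel satisfies (C1) and (C2) with Fisher information $\lambda-\delta$. Given the erased positions, reveal the missing entries one at a time. Each use of (3) now conditions on only part of $(Y,\tilde Y)$, so
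$$i(\lambda,\varepsilon)-i(\lambda-\delta,\varepsilon)\ge\frac\delta4\limsup_n{\rm MMSE}_n .$$
Let $\delta\downarrow0$ and use (12). ∎

**Proof of (c).** Apply Lemma 2 and (5) with the law of $X$ given $Y$ as the prior, and average over $Y$. This shows that $I(X;Y,\tilde Y)/n$ is concave in $\varepsilon$, with derivative ${\rm MSE}_n/2$. For $\varepsilon>0$, part (a) then places every limit point of ${\rm MSE}_n$ between $2\partial^+_\varepsilon i$ and $2\partial^-_\varepsilon i$. By concavity both tend to $2\partial_\varepsilon^+i(\lambda,0)$ as $\varepsilon\downarrow0$, and (12) identifies this value. ∎

**The diagonal.** Suppose that the $y_{ii}$ are also observed and that $\mathbb E(x^\top Kx)^2<\infty$. They add at most $\sum_i\mathbb E\,\kappa(w_{ii})=O(1)$ to each mutual information, so (a) is unchanged. The proofs of (b) and (c) then apply with these entries included in every conditioning.

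### F. $UV^\top$ decompositions

Form the $n+m$ independent rows $(u_i,0)$ and $(0,v_j)$ in $\mathbb R^{2r}$, and take
$$K=\begin{pmatrix}0&{\rm Id}\\{\rm Id}&0\end{pmatrix}.$$
Pairs from opposite sides give $u_i^\top v_j/\sqrt n$. Pairs from the same side give $w=0$, so their observations are pure noise.

Keep all normalizations by $n$, and replace $\psi$, $M$ and $\Sigma$ by the limits of their sums over the rows divided by $n$:
$$\psi(A)=\psi_u(A_{uu})+\alpha\psi_v(A_{vv}),\qquad M(A)={\rm diag}\big(M_u(A_{uu}),\alpha M_v(A_{vv})\big),\qquad\Sigma={\rm diag}(\Sigma_u,\alpha\Sigma_v).$$
For each fixed $A$, (7) and (8) then hold up to $o(1)$, and the limit points of $q_n$ lie in $\mathcal C$. Lemma 3 uses only that there are $O(n)$ independent bounded rows. Lemma 4 uses only that $\psi$ is convex with gradient $M/2$ and that $M$ takes values in $\mathcal C$. The theorem therefore holds for this model too.

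Explicitly, at $\varepsilon=0$ and with $Q={\rm diag}(Q_u,\alpha Q_v)$, equations (2) become
$$Q_u=M_u\Big(\frac{\alpha Q_v}\Delta\Big),\qquad Q_v=M_v\Big(\frac{Q_u}\Delta\Big),\qquad\phi=\psi_u\Big(\frac{\alpha Q_v}\Delta\Big)+\alpha\,\psi_v\Big(\frac{Q_u}\Delta\Big)-\frac{\alpha\,{\rm Tr}(Q_uQ_v)}{2\Delta}.$$
These are the expressions of [1], except that the prefactor $\alpha$ is misprinted there on the first term of $\phi$ instead of the second. For all but countably many $\Delta$, and any optimal pair,
$$\frac1{nm}\sum_{i,j}\mathbb E\,{\rm Var}(u_i^\top v_j|Y)\longrightarrow{\rm Tr}(\Sigma_u\Sigma_v)-{\rm Tr}(Q_uQ_v).$$

## III. An example: clustering

Let the prior be uniform on the $r$ coordinate vectors and let $K={\rm Id}$. Consider the block model with edge probability $p+\mu/\sqrt n$ inside groups and $p$ between them. By the theorem, it has the same limiting mutual information as Gaussian submatrix localization with noise variance $\Delta=p(1-p)/\mu^2$. Away from first-order transitions it also has the same limiting MMSE.

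The usual entropy bound can be read off from Lemma 4. Here $\gamma\le0$ everywhere, while $\gamma(\Sigma)=-\sup_AI(x;B)\ge-\log r$. For optimal $Q$ at $\varepsilon=0$, the inequality $G(Q)\ge G(\Sigma)$ thus gives
$$\limsup_n{\rm MMSE}_n\le4\Delta\log r .$$
The error without data is $(r-1)/r^2$, so nontrivial estimation is possible when $\Delta<(r-1)/(4r^2\log r)$. For large $r$, this sufficient condition matches the static threshold $1/(4r\log r)$ predicted in [1].

## IV. Conclusions and perspectives

The Bayes-optimal prediction of [1] follows from two facts. By (3), one weak observation carries information equal to half its Fisher information times the remaining variance. By (6), the matrix model and the decoupled model bound each other. Concentration enters once, at a single value of the side information.

The theorem concerns the optimal error. We have not addressed the dynamics of approximate message passing or the conjectured hardness of the phase where that algorithm is suboptimal. Nor have we justified the restriction to permutation-symmetric fixed points used for the phase diagrams in [1].

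## Appendix A: Proof of Lemma 2

*Continuity.* Let $\mathbb E'$ average over an independent copy $\xi'$ of $\xi$. Put $y=A^{1/2}\xi+z$ and $\rho=\exp(-|y-A^{1/2}\xi'|^2/2)\le1$. Then
$$\log\mathcal Z=\tfrac12|y|^2+\log\mathbb E'\rho,\qquad\mathbb E'\log\rho\le\log\mathbb E'\rho\le0,\qquad\mathbb E[\xi|B]=\frac{\mathbb E'[\xi'\rho]}{\mathbb E'\rho}.$$
Suppose that $A_k\to A$ and that $\xi_k\to\xi$ pointwise with $|\xi_k|\le|\xi|$. Dominated convergence gives $\psi_{\xi_k}(A_k)\to\psi_\xi(A)$, together with almost sure convergence of the posterior means. Their squared norms are bounded by conditional expectations of $|\xi|^2$, hence uniformly integrable. So $M_{\xi_k}(A_k)\to M_\xi(A)$ as well.

*Derivatives.* Let $\xi$ be bounded. The law of $B$ has density $\mathcal Z(A_s,b)$ with respect to $\mathcal N(0,A_s)$. Write $\mathbb E_s$ for expectation over $b\sim\mathcal N(0,A_s)$, and put $a=\nabla_b\log\mathcal Z$, so that $C=\nabla_ba$. Then
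$$\psi_\xi(A_s)=\mathbb E_s[\mathcal Z\log\mathcal Z],\qquad M_\xi(A_s)=\mathbb E_s[\mathcal Z\,aa^\top].$$
Represent $b=\sqrt{1-s}\,b_0+\sqrt s\,b_1$ with independent $b_k\sim\mathcal N(0,A_k)$. For $0<s<1$, Gaussian integration by parts gives
$$\frac d{ds}\mathbb E_s\,u=\mathbb E_s\,\mathcal Du,\qquad\mathcal D=\partial_s+\frac12\sum_{k,l}D_{kl}\,\partial_{b_k}\partial_{b_l}.$$
This applies to our two integrands, since they and their derivatives grow at most exponentially.

The operator $\mathcal D$ annihilates $e^{b^\top\xi'-\xi'^\top A_s\xi'/2}$. Hence $\mathcal D\mathcal Z=0$ and $\mathcal D(\mathcal Za)=0$. The chain and product rules now give
$$\mathcal D(\mathcal Z\log\mathcal Z)=\tfrac12\mathcal Z\,a^\top Da,\qquad\mathcal D(\mathcal Z\,aa^\top)=\mathcal Z\,CDC .$$
These are the two derivative formulas. Combining them,
$$\frac{d^2}{ds^2}\psi_\xi(A_s)=\frac12\mathbb E\,{\rm Tr}(DCDC)=\frac12\mathbb E\,|C^{1/2}DC^{1/2}|^2\ge0 .$$

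For unbounded $\xi$, convexity and the integrated form of the first formula pass to the limit from $\xi\mathbf 1_{|\xi|\le R}$, by the first paragraph. Continuity of $M_\xi$ then gives the derivative, including at the endpoints. ∎

## Appendix B: Proof of Lemma 3

Fix $s\in(\varepsilon,\varepsilon+1)$ and write $\langle\cdot\rangle=\langle\cdot\rangle_{f_s}$. Put
$$\hat Q=\frac1n\sum_i\langle x_i\rangle\langle x_i\rangle^\top,\qquad\tau(s)={\rm Tr}\,q_n(s),$$
so that $\mathbb E\hat Q=q_n(s)$. Let $C_{ij}$ be the posterior covariance of $x_i$ and $x_j$. Lemma 2 for $\xi=(W,X)$ shows that $q_n$ is nondecreasing and that $\tau'=\frac1n\sum_{i,j}\mathbb E|C_{ij}|^2$.

*Thermal fluctuations.* We have $\sqrt n\,\langle w_{ij}\rangle=\langle x_i\rangle^\top K\langle x_j\rangle+{\rm Tr}(KC_{ij})$, and both terms are bounded. Squaring, summing and applying Cauchy–Schwarz gives
$$h_n(s)\le\mathbb E\,H(\hat Q)+c\sqrt{\tau'(s)/n}. \tag{13}$$

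*Quenched fluctuations.* Fix a unit vector $e$ and $0<\delta\le1$. Add the observation $g+z'$, where $g=\sqrt\delta\,Xe$, and let $\ell$ be the resulting increase of $\log\mathcal Z$. Put
$$T=\frac2{n\delta}\,\mathbb E[\ell\,|\,f_s+z].$$
This variable has three properties.

1. $T\ge e^\top\hat Qe$. Indeed, $\mathbb E[\ell|f_s+z]$ is $\Psi(g)$ computed with the current posterior as the prior. By (6) with $f=0$, it is at least $\frac12|\langle g\rangle|^2$.

2. $\mathbb ET\le e^\top q_n(s+\delta)\,e$. The new observation raises the block of $A$ belonging to each row from $s\,{\rm Id}$ to $s\,{\rm Id}+\delta ee^\top\preceq(s+\delta)\,{\rm Id}$. Integrate the first formula of Lemma 2 along this segment and use the monotonicity of $M_\xi$.

3. ${\rm Var}\,T\le c/(n\delta^2)$. For $f=f_s$ or $f=(f_s,g)$, write $\log\mathcal Z=\log\mathbb E'\exp\big(f'^\top(f+z)-|f'|^2/2\big)$, where $f'=f(X')$. As a function of $z$ this is Lipschitz with constant $\sup|f|\le c\sqrt n$. Changing one row of $X$ changes $f'^\top f$, and hence $\log\mathcal Z$, by at most $c$. We now use two standard bounds [19]. An $L$-Lipschitz function of $z$ has variance at most $L^2$ (Poincaré). A function of $N$ independent variables with differences bounded by $c$ has variance at most $Nc^2$ (Efron–Stein). Applying the first given $X$, and the second to $\mathbb E[\log\mathcal Z|X]$, gives ${\rm Var}\log\mathcal Z\le cn$. Hence ${\rm Var}\,\ell\le cn$.

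By 1 and 2, the variable $T-e^\top\hat Qe$ is nonnegative and has mean at most $\tau(s+\delta)-\tau(s)$. Together with 3, this gives
$$\mathbb E\,\big|e^\top(\hat Q-q_n(s))e\big|\le\frac c{\delta\sqrt n}+2\big(\tau(s+\delta)-\tau(s)\big).$$

*Conclusion.* By polarization, finitely many vectors $e$ control all entries of $\hat Q-q_n(s)$. Since $H$ is Lipschitz on bounded sets, (13) becomes
$$h_n(s)-H(q_n(s))\le c\Big(\sqrt{\tau'(s)/n}+\frac1{\delta\sqrt n}+\tau(s+\delta)-\tau(s)\Big).$$
The function $\tau$ is bounded and nondecreasing. The right side is therefore nonnegative, and its integral over $(\varepsilon,\varepsilon+1)$ is at most $c\,(n^{-1/2}+\delta^{-1}n^{-1/2}+\delta)$. For $\delta=n^{-1/4}$ this is at most $cn^{-1/4}$. So the right side is at most $cn^{-1/8}$ at some $s_n\in(\varepsilon,\varepsilon+n^{-1/8})$. ∎
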